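# DISTRIBUTION-FREE MINIMAX RATES FOR BOUNDED REGRESSION WEIGHTS

Claude

*Autonomous unpublished manuscript*

A regression function can be estimated by $\sum_i W_{ni}(X)Y_i$, where the weights depend only on the covariates, add up to one and have absolute sum at most $D$. The best rate of convergence of such estimators, uniformly over all distributions of $X$, is studied here. The regression function lies in an arbitrary pointwise separable class of $[0,1]$-valued functions and the conditional variance is at most one. The rate is governed by the equation $n\varepsilon^2=M(\varepsilon)$, where $M(\varepsilon)$ is the largest number of points none of which can be interpolated from the others to within $\varepsilon$. For probability weights and $L^r$ loss, $1\le r<2$, the solution is the minimax risk up to constants depending on $r$ alone, for every class and every $n$. For $r=2$ a factor $(\log n)^{1/2}$ can intervene, and for $D>1$ the lower bound uses $2D-1$ in place of $D$. Every class that can be estimated uniformly by some method can be estimated uniformly by universally consistent probability weights. For each Hölder exponent and each $D>1$, one universally consistent sequence of weights attains the classical $L^2$ rate under every distribution of $X$ on the cube. Exact $L^1$ rates for probability weights are also found for Lipschitz convex functions and for semialgebraic classes of bounded complexity which contain the halfspaces.

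*Key words and phrases.* Regression function, weight function, universal consistency, minimax rate, linear smoother, Vapnik–Chervonenkis class.

**1. Introduction.** Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed, with $X$ in a Borel set $\mathscr X\subset\mathbb R^d$ and $Y$ real. A *weight function* $W_n$ consists of Borel functions $W_{ni}(X)=W_{ni}(X,X_1,\dots,X_n)$, $1\le i\le n$. It yields the estimator

$$\hat m_n(X)=\sum_i W_{ni}(X)Y_i$$

of $E(Y\mid X)$. Following Stone (1977), call $\{W_n\}$ *consistent* for a distribution $\mu$ of $X$ if $\hat m_n(X)\to E(Y\mid X)$ in $L^q$ whenever $q\ge1$ and $E|Y|^q<\infty$. Call it *universally consistent* if this holds for every $\mu$ on $\mathscr X$. Stone's sufficient conditions require the weights to be asymptotically local, normalized and individually small, and to obey two inequalities:

$$E\sum_i|W_{ni}(X)|\,g(X_i)\le C\,Eg(X)\quad\text{for all Borel }g\ge0,\tag{1}$$

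$$\sum_i|W_{ni}(X)|\le D.\tag{2}$$

A weight function will be called *$D$-bounded* if it always sums to one and satisfies (2). The 1-bounded weights are the probability weights.

No rate of convergence holds for all regression functions (Györfi, Kohler, Krzyżak and Walk (2002), Chapter 3). One can, however, confine the regression function to a class $\mathscr F$ and still leave the distribution of $X$ unrestricted. Three questions then arise. For which $\mathscr F$ can bounded weights converge uniformly? What is their best rate? Does the inequality (1), which is the difficult one of Stone's conditions, slow them down?

The last question is already visible in Section 4 of Stone's paper. Local linear weights are introduced there to improve accuracy. They are then trimmed to secure consistency, after which they need not reproduce linear functions. The speed of convergence, and the loss incurred by using such methods, were raised by Bickel in the published discussion.

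Theorem 1 of Section 2 treats the three questions by means of one deterministic quantity $M(\varepsilon)$. For probability weights and $L^r$ loss with $1\le r<2$ the answer is complete. The minimax risk has the order of the solution of $n\varepsilon^2=M(\varepsilon)$, and imposing (1) with $C=25$ changes it by at most a constant factor. Neither constant depends on the dimension, the class or the sample size.

Section 3 shows that local averaging converges uniformly on every class on which any estimator does. Section 4 shows that universal consistency is compatible with the optimal rate at every degree of smoothness, under every distribution of $X$ on the cube. An arbitrarily small amount of negative weight suffices for this. Sections 5 and 6 treat convex functions and classes of sets, and exhibit a simple class on which (2) forces the curse of dimensionality. Earlier work is discussed in Section 7 and the proofs occupy Sections 8–11.

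The weights constructed here depend on $\mathscr F$. Neither adaptation to an unknown class nor computational efficiency is claimed.

**2. Free sets and the minimax rate.** Throughout, $1\le r\le2$, $D\ge1$, and $\mathscr F$ is a nonempty class of Borel functions from $\mathscr X$ to $[0,1]$. It is assumed to be *pointwise separable*: there is a countable subclass whose restrictions to any finite set are dense in the restrictions of $\mathscr F$. This assumption is used only for measurability. Write $\|Z\|_r=(E|Z|^r)^{1/r}$ for a random variable, and $|w|_1$ and $|w|_2$ for the usual norms of a vector.

For a nonempty Borel set $S\subset\mathscr X$ let $\mathscr P(S)$ consist of all distributions of $(X,Y)$ such that, almost surely,

$$X\in S,\qquad E(Y\mid X)=f(X)\ \text{ for some }f\in\mathscr F,\qquad \operatorname{Var}(Y\mid X)\le1 .$$

Set

$$R(W_n,S)=\sup_{\mathscr P(S)}\|\hat m_n(X)-E(Y\mid X)\|_r ,$$

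and let $R_n(D,S)$ be the infimum of $R(W_n,S)$ over all $D$-bounded weight functions.

A finite nonempty set $T\subset\mathscr X$ is said to be *$(\varepsilon,D)$-free* if there is a finitely supported probability $\pi$ on $\mathscr F$ such that

$$\Big(\int\Big|f(x)-\sum_{y\in T\setminus\{x\}}w_yf(y)\Big|^r\,\pi(df)\Big)^{1/r}>\varepsilon\tag{3}$$

for every $x\in T$ and every $w$ with $\sum_yw_y=1$ and $|w|_1\le D$. Singletons are free, and so are nonempty subsets of free sets. Let

$$M(\varepsilon)=M(\varepsilon;D,S)\in[1,\infty]$$

be the supremum of the sizes of the $(\varepsilon,D)$-free subsets of $S$. This function is nonincreasing in $\varepsilon$, and $M(1)=1$. Its definition involves no sample size, no noise and no distribution of $X$. Set

$$\varepsilon_n(D,S)=\inf\{\varepsilon\in(0,1]:M(\varepsilon)\le n\varepsilon^2\}.$$

Let $\varepsilon_n^*(D,S)$ be the infimum of those $\varepsilon\in(0,1]$ for which

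$$\sum_{u\ge0,\ 2^u\varepsilon<1}2^{u(r-2)}M(2^u\varepsilon)\le n\varepsilon^2.\tag{4}$$

The sum runs over integers and is empty when $\varepsilon=1$.

The weights are obtained by treating $X$ and the sample points alike. Put $N=n+1$. Let $\mathscr A$ be the set of matrices $A=(A_{ij})_{0\le i,j\le n}$ with zero diagonal whose rows $A_i$ sum to one and satisfy $|A_i|_1\le D$. For $z=(z_0,\dots,z_n)\in\mathscr X^N$ define

$$\Psi_z(A)=\sup_{f\in\mathscr F}\sum_i\Big|f(z_i)-\sum_jA_{ij}f(z_j)\Big|^r+\sum_i|A_i|_2^r .$$

Let $A(z)$ minimize $\Psi_z$ over those $A\in\mathscr A$ for which

$$\sum_i|A_{ij}|\le25D^2\quad\text{for all }j.\tag{5}$$

The minimizer exists and is unique. Set $W_{ni}^*(X)=A_{0i}(X,X_1,\dots,X_n)$. These weights depend on $\mathscr F$, $r$ and $D$, but not on $S$.

Theorem 1, its corollary and the example below will be proven in Section 8.

THEOREM 1. *The weight function $W_n^*$ is $D$-bounded and satisfies* (1) *with $C=25D^2$ for every distribution of $X$. For every $n\ge1$ and every nonempty Borel set $S\subset\mathscr X$,*

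$$\tfrac18\,\varepsilon_n(2D-1,S)\le R_n(D,S)\le R(W_n^*,S)\le54D\,\varepsilon_n^*(D,S).$$

COROLLARY 1. (i) *Set $\lambda=(1-2^{r-2})^{-1/2}$ if $r<2$ and $\lambda=(1+\log_2n)^{1/2}$ if $r=2$. Then $\varepsilon_n^*(D,S)\le\lambda\varepsilon_n(D,S)$. In particular, for probability weights,*

$$\tfrac18\,\varepsilon_n(1,S)\le R_n(1,S)\le R(W_n^*,S)\le54\lambda\,\varepsilon_n(1,S).$$

(ii) *Let $s>0$ and $1\le r\le 2$. If $M(\varepsilon)\le B\varepsilon^{-s}$ on $(0,1]$, then $\varepsilon_n^*\le\{B/((1-2^{-s})n)\}^{1/(2+s)}$. If $M(\varepsilon)\ge b\varepsilon^{-s}$ on $(0,1]$, then $\varepsilon_n\ge(b/n)^{1/(2+s)}$.*

The logarithm in (i) cannot be removed when $r=2$.

EXAMPLE 1 (simple linear regression). Let $r=2$ and let $\mathscr F$ consist of the affine maps of $S=[0,1]$ into itself. Then $M\le2$, so that $\varepsilon_n$ has order $n^{-1/2}$. Nevertheless $R_n(D,S)$ has order $(n^{-1}\log n)^{1/2}$ for each fixed $D$.

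If the class is rich enough, the weights $W_n^*$ are also consistent for regression functions outside it. The next result will be proven in Section 9.

THEOREM 2. *Let $\mu$ be a distribution on $\mathscr X$ such that the linear span of $\mathscr F$ is dense in $L^1(\mu)$. Suppose there are Borel sets $S$, with $\mu(S)$ arbitrarily close to one, such that $M(\varepsilon;D,S)<\infty$ for all $\varepsilon>0$. Then $\{W_n^*\}$ is consistent for $\mu$.*

Since the weights do not involve the responses, the bounds carry over to conditional distributions. Take $r=D=1$. Suppose that $X\in S$, that $0\le Y\le1$, and that $P(Y\le y\mid X=\cdot)$ has a version in $\mathscr F$ for each $y$. Applying Corollary 1 to the responses $I_{\{Y\le y\}}$ gives

$$E\int_0^1\Big|\sum_iW_{ni}^*(X)I_{\{Y_i\le y\}}-P(Y\le y\mid X)\Big|\,dy\le77\,\varepsilon_n(1,S).$$

**3. Classes which can be learned by local averaging.** In this section $r=1$ and $S=\mathscr X$. The following theorem will be proven in Section 9.

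THEOREM 3. *The following four statements are equivalent.*

(a) *There are estimators $\tilde m_n(X)$, arbitrary Borel functions of $X$ and the sample, such that $E|\tilde m_n(X)-E(Y\mid X)|\to0$ uniformly over $\mathscr P(\mathscr X)$.*

(b) *For each $\delta>0$ there is a $J<\infty$ such that, for every finitely supported $\mu$, the class $\mathscr F$ is covered by $J$ closed balls of radius $\delta$ in $L^1(\mu)$ with centers in $\mathscr F$.*

(c) *$M(\varepsilon;1,\mathscr X)<\infty$ for every $\varepsilon>0$.*

(d) *There is a universally consistent sequence of probability weights such that $R(W_n,\mathscr X)\to0$.*

*When these hold, the weights in* (d) *can be chosen so that, for some numbers $\eta_n\to0$,*

$$\|Y-\hat m_n(X)\|_2\le\inf_{f\in\mathscr F}\|Y-f(X)\|_2+\eta_n\tag{6}$$

*for every distribution of $(X,Y)$ with $0\le Y\le1$.*

Condition (b) is known to be equivalent to finiteness of the fat-shattering dimension at every scale (Alon, Ben-David, Cesa-Bianchi and Haussler (1997), Mendelson and Vershynin (2003)). For indicator functions this means finite Vapnik–Chervonenkis dimension. A guarantee such as (6), which does not assume that the model is correct, is usually obtained by fitting $\mathscr F$ to the responses. Here it is obtained from an average whose weights are fixed before any response is seen. The rate can be much slower, as Section 6 shows.

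**4. Smooth regression functions.** Let $\mathscr X=\mathbb R^d$, let $\beta>0$, and let $p$ be the largest integer less than $\beta$. The class $\mathscr H(\beta)$ consists of the $p$ times continuously differentiable functions $f:\mathbb R^d\to[0,1]$ with two properties. The partial derivatives of orders $1,\dots,p$ are bounded by one in absolute value, and those of order $p$ are Hölder continuous with exponent $\beta-p$ and constant one.

The following lower bound is classical (Stone (1982)). If $X$ is uniform on $[0,1]^d$ and the errors are standard normal, then every estimator has maximal $L^1$ risk over $\mathscr H(\beta)$ at least a constant multiple of $n^{-\beta/(2\beta+d)}$.

The next result will be proven in Section 10.

THEOREM 4. *Let $\mathscr F=\mathscr H(\beta)$ and $r=2$.*

(i) *Let $D>1$. Then $\{W_n^*\}$ is universally consistent on $\mathbb R^d$. Suppose that $s>0$ and that $S$ can be covered by $Bh^{-s}$ balls of radius $h$ for each $h\in(0,1]$. Then*

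$$R(W_n^*,S)\le c\,n^{-\beta/(2\beta+s)},$$

*where $c$ depends only on $d,\beta,D,B$ and $s$.*

(ii) *For probability weights, $R_n(1,[0,1]^d)$ has order $n^{-\gamma/(2\gamma+d)}$, where $\gamma=\min(\beta,2)$.*

For the cube, (i) gives the optimal rate with no logarithmic factor, whether or not $X$ has a density. The same weights give the faster rate on every set of lower covering dimension, which need be neither known nor smooth. Their total negative mass is at most $(D-1)/2$. By (ii), some negative mass is necessary for the optimal rate when $\beta>2$.

**5. Convex regression functions.** Let $\mathscr X=[0,1]^d$, and let $\mathscr F$ consist of the convex functions from $\mathscr X$ to $[0,1]$ with Lipschitz constant at most one. These functions can have corners anywhere, and the distribution of $X$ can be concentrated near the corners. The following result will also be proven in Section 10.

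THEOREM 5. *Let $r=D=1$. The probability weights $W_n^*$ are universally consistent on $[0,1]^d$, and*

$$R(W_n^*,[0,1]^d)\le c_d\,n^{-2/(4+d)}.$$

*No estimator, linear or not, has maximal $L^1$ risk of smaller order over $\mathscr P([0,1]^d)$.*

**6. Classes of sets.** In this section $r=1$, $\mathscr X=\mathbb R^d$, and $\mathscr F$ consists of indicator functions. A set is *semialgebraic of complexity $k$* if it is a Boolean combination of at most $k$ polynomial inequalities of degree at most $k$. The decision regions of trees of a given size, or of piecewise linear networks of a given architecture, have bounded complexity. The next theorem will be proven in Section 11.

THEOREM 6. (i) *A finite nonempty set is $(\varepsilon,1)$-free if and only if, for some finitely supported $\pi$, any two of its points $x\ne y$ satisfy $\pi\{f:f(x)\ne f(y)\}>\varepsilon$.*

(ii) *Let $d\ge2$. Suppose that the sets in $\mathscr F$ are semialgebraic of complexity $k$ and include the closed halfspaces. Then $R_n(1,\mathbb R^d)$ has order $n^{-1/(2+d)}$, with constants depending only on $d$ and $k$. For $D=1$ the weights $W_n^*$ attain this order and are universally consistent.*

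(iii) *Let $\mathscr F$ consist of the functions $I_{\{x_l\le t\}}$, $1\le l\le d$, $t\in\mathbb R$. For every $D\ge1$ there is a $c=c(d,D)>0$ such that*

$$R_n(D,\mathbb R^d)\ge c\,n^{-1/(2+d/(4D))}.$$

*On the other hand, there are real weights, subject to no constraint, with $R(W_n,\mathbb R^d)\le c_d\,n^{-1/4}$.*

The class in (iii) has Vapnik–Chervonenkis dimension $O(\log d)$. For fixed $D$ the exponent attainable by $D$-bounded weights tends to zero as $d$ grows, while that of unrestricted weights does not. In this example, therefore, the curse of dimensionality comes from the boundedness of the weights and not from linearity in the responses.

**7. Related work.** For unrestricted estimators, minimax rates are commonly determined by equating $n\varepsilon^2$ to the logarithm of a packing number of the class (Yang and Barron (1999) and the references there). Theorem 1 is a counterpart for bounded weights, in which a count of points of $\mathscr X$ replaces that logarithm. Minimax linear estimation for a given design was developed by Sacks and Ylvisaker (1978) and Donoho (1994). The gap between linear and nonlinear procedures in sequence models was analyzed by Donoho, Liu and MacGibbon (1990). Conditions (1) and (2) are not imposed in that work. Györfi, Pestov, Walk and Weiss (2026) study how (1) can be weakened for nearest neighbor weights in metric spaces.

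For $\beta\le1$, rates for local averages which require no density are standard (Györfi, Kohler, Krzyżak and Walk (2002), Kpotufe (2011)). For larger $\beta$, Kohler (2000) obtained such rates by least squares methods. Kohler (2002) made local polynomial estimators universally consistent in $L^2$ by modifications which are nonlinear in the responses. Bickel and Li (2007) showed that local polynomials adapt to a smooth manifold carrying a regular density. What Theorem 4(i) adds is that the rate, for all $\beta$ and all designs on the given set, is attained by weights which satisfy (1) and (2) and are consistent in every $L^q$, $q\ge1$. Similarly, the exponent in Theorem 5 is familiar from nonlinear methods (Balázs, György and Szepesvári (2015)), and what is added is its attainment by probability weights.

Several ingredients of the proofs have well-known sources. The symmetric treatment of $n+1$ points is that of Stone (1977) and of Haussler, Littlestone and Warmuth (1994). Counting points which lie outside the hull of the others goes back to Efron (1965). A sequential relative of free sets is the convexified packing of Artstein, Milman, Szarek and Tomczak-Jaegermann (2004). Averaging over subsamples is a form of Breiman's (1996) bagging, analyzed for nearest neighbors by Biau, Cérou and Guyader (2010).

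The packing numbers in Theorem 6 are those used by Chazelle and Welzl (1989) to construct spanning trees with few crossings, and Har-Peled (2009) treated such trees by linear programming. That work is the closest precedent for Theorem 3 and for the upper bound in Theorem 6(ii). The basis of maximal determinant in Proposition 6 is Auerbach's, called a barycentric spanner by Awerbuch and Kleinberg (2008). Proposition 7 is a variant of an argument of Dudley (1974).

**8. Proof of Theorem 1.** The lower bound is treated first.

PROPOSITION 1. *Every $D$-bounded weight function satisfies $R(W_n,S)\ge\varepsilon_n(2D-1,S)/8$.*

PROOF. Let $0<\varepsilon<\varepsilon_n(2D-1,S)$. There is an $(\varepsilon,2D-1)$-free set $T\subset S$ with more than $n\varepsilon^2$ points. Let $\pi$ be as in (3). Let $X$ be uniform on $T$, and for $f\in\mathscr F$ let $Y$ be $f(X)$ plus an independent standard normal error.

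Let $k$ be the number of $i$ with $X_i=X$, and let $a$ be the sum of the corresponding weights. Since $Ek<\varepsilon^{-2}$, the event $\{k\le2\varepsilon^{-2}\}$ has probability at least $\frac12$. Condition on values of $X,X_1,\dots,X_n$ in this event.

If $a\ge\frac12$, then $\sum_iW_{ni}^2\ge1/(4k)\ge\varepsilon^2/8$. For every $f$ the conditional mean absolute error is then at least that of a centered normal variable with variance $\varepsilon^2/8$, which exceeds $\varepsilon/4$.

If $a<\frac12$, collect the remaining weights according to the points of $T\setminus\{X\}$ and divide them by $1-a$. The resulting vector sums to one, and its absolute sum is at most $(D-|a|)/(1-a)\le2D-1$. By (3) the conditional bias, as a function of $f$, has norm at least $\varepsilon/2$ in $L^r(\pi)$.

In both cases Jensen's inequality shows that the conditional $r$th moment of the error, averaged over $\pi$, is at least $(\varepsilon/4)^r$. Hence $R(W_n,S)^r\ge\frac12(\varepsilon/4)^r$, and the result follows. ∎

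In the next two propositions $z$ is fixed and $M(t)$ stands for $M(t;D,\{z_0,\dots,z_n\})$. A *row for $i$* is a vector $w=(w_0,\dots,w_n)$ with $w_i=0$, $\sum_jw_j=1$ and $|w|_1\le D$. Given $\pi$, its *bias* is

$$b_i(w)=\Big(\int\Big|f(z_i)-\sum_jw_jf(z_j)\Big|^r\pi(df)\Big)^{1/r}.$$

This is a convex function of $w$.

PROPOSITION 2. *Let $\pi$ be a finitely supported probability on $\mathscr F$, let $H\subset\{0,\dots,n\}$, and let $0<t<1$. For all but at most $2M(t)/t^2$ indices $i\in H$ there is a row $w$ for $i$, supported on $H$, such that*

$$b_i(w)\le t\quad\text{and}\quad|w|_2\le2Dt .$$

PROOF. Let $h$ be the size of $H$. It can be assumed that $h>2M(t)/t^2$. Set $k=\lceil t^2h\rceil$. Then $2\le k\le h$ and $t^2\le k/h\le2t^2$.

Let $T$ be a uniformly chosen $k$-element subset of $H$. Call $i\in T$ *isolated* if no row for $i$ supported on $T$ has bias at most $t$. The points $z_i$ with $i$ isolated are distinct, and if there are any they form a $(t,D)$-free set. Thus at most $M(t)$ indices are isolated.

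Let $p_i$ be the conditional probability that $i$ is isolated, given $i\in T$. Then $(k/h)\sum_{i\in H}p_i\le M(t)$. Consequently at most $2M(t)/t^2$ indices have $p_i>\frac12$.

Suppose that $p_i\le\frac12$. For each $T$ which contains $i$ and in which $i$ is not isolated, choose a row $w^T$ for $i$ which is supported on $T$ and has bias at most $t$. Let $w$ be the average of these rows. By convexity $w$ is a row for $i$ and $b_i(w)\le t$. For $j\in H\setminus\{i\}$,

$$|w_j|\le D\,\frac{P(j\in T\mid i\in T)}{1-p_i}\le2D\,\frac{k-1}{h-1}\le4Dt^2 .$$

Therefore $|w|_2^2\le|w|_1\max_j|w_j|\le4D^2t^2$. ∎

The rows just obtained might all draw on a small part of the sample, in which case (1) would fail. To prevent this, a price is attached to each column, and expensive columns are made available only at coarse accuracies.

PROPOSITION 3. *If $\varepsilon\in(0,1]$ satisfies* (4), *then some $A\in\mathscr A$ satisfies* (5) *and $\Psi_z(A)\le54D^rN\varepsilon^r$.*

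PROOF. For a finitely supported probability $\pi$ on $\mathscr F$ and prices $g=(g_0,\dots,g_n)\in[0,\infty)^N$, set

$$L(A;\pi,g)=\sum_i\Big(b_i(A_i)^r+|A_i|_2^r+\sum_j|A_{ij}|g_j\Big)-25D^2\sum_jg_j .$$

The supremum of $L$ over $(\pi,g)$ equals $\Psi_z(A)$ if (5) holds and is infinite otherwise. The function $L$ is continuous and convex on the compact convex set $\mathscr A$, and it is affine in $(\pi,g)$, which ranges over a convex set. Under these conditions the minimax theorem of Fan (1953) gives

$$\min_A\sup_{\pi,g}L=\sup_{\pi,g}\min_AL .$$

It therefore suffices, for fixed $\pi$ and $g$, to find an $A\in\mathscr A$ with $L(A;\pi,g)\le54D^rN\varepsilon^r$.

Set $t_u=2^u\varepsilon$, and let $U$ be the least $u\ge0$ with $t_u\ge1$. For $0\le u<U$ apply Proposition 2 with $t=t_u$ and

$$H=H_u=\{j:g_j\le t_u^r\}.$$

Say that $i$ is *served at level $u$* if it belongs to $H_u$ and is not one of the exceptions. Let $u(i)$ be the first level at which $i$ is served, and set $u(i)=U$ if there is none.

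If $u(i)=u<U$, let $A_i$ be the row supplied at that level. It is supported on $H_u$, so

$$b_i(A_i)^r+|A_i|_2^r+\sum_j|A_{ij}|g_j\le(1+(2D)^r+D)\,t_u^r\le6D^rt_u^r .$$

If $u(i)=U$, let $A_i$ put weight one on the index $i+1$ modulo $N$. Then $b_i(A_i)^r+|A_i|_2^r\le2\le6D^rt_U^r$, and these rows together pay a price of at most $\sum_jg_j$. Thus

$$L(A;\pi,g)\le6D^r\sum_it_{u(i)}^r+(1-25D^2)\sum_jg_j .\tag{7}$$

The indices with $u(i)=0$ contribute at most $N\varepsilon^r$ to $\sum_it_{u(i)}^r$. An index with $u(i)=u+1$ was not served at level $u$. Either $g_i>t_u^r$, in which case $t_{u(i)}^r\le4g_i$, or $i$ is one of at most $2M(t_u)/t_u^2$ exceptions. Hence, by (4),

$$\sum_it_{u(i)}^r\le N\varepsilon^r+4\sum_ig_i+8\sum_{u<U}t_u^{r-2}M(t_u)\le9N\varepsilon^r+4\sum_ig_i .$$

Since $24D^r+1\le25D^2$, substitution in (7) completes the proof. ∎

PROOF OF THEOREM 1. The matrices in $\mathscr A$ which satisfy (5) form a compact convex set that does not depend on $z$. It contains the matrix whose off-diagonal entries all equal $1/n$. The function $\Psi_z$ is continuous. It is strictly convex, because $|w|_2^r$ is strictly convex on the hyperplane $\sum_jw_j=1$. So $A(z)$ exists and is unique.

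By pointwise separability $\Psi_z(A)$ is Borel in $z$, and hence so is the unique minimizer. Uniqueness also shows that permuting the coordinates of $z$ permutes the rows and columns of $A(z)$ in the same way.

Put $X_0=X$, $Z=(X_0,\dots,X_n)$ and $A=A(Z)$. By exchangeability, an expectation involving row $0$ can be replaced by the average over all rows. For Borel $g\ge0$ this and (5) give

$$E\sum_j|A_{0j}|g(X_j)=N^{-1}E\sum_{i,j}|A_{ij}|g(X_j)\le25D^2Eg(X),$$

which is (1). In the same way, for each $f\in\mathscr F$,

$$E\Big|f(X)-\sum_jA_{0j}f(X_j)\Big|^r+E|A_0|_2^r\le N^{-1}E\Psi_Z(A).\tag{8}$$

Now consider a distribution in $\mathscr P(S)$ with regression function $f$, and let $\varepsilon$ satisfy (4) for $S$. With probability one it satisfies (4) for $\{X_0,\dots,X_n\}$. By Proposition 3 the right side of (8) is at most $54D^r\varepsilon^r$.

Given $Z$, the errors $Y_j-f(X_j)$ are independent, with mean zero and variance at most one. Since $r\le2$,

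$$E\Big|\sum_{j\ge1}A_{0j}(Y_j-f(X_j))\Big|^r\le E|A_0|_2^r .$$

Minkowski's inequality now yields

$$\|\hat m_n(X)-f(X)\|_r\le2^{1-1/r}54^{1/r}D\varepsilon\le54D\varepsilon .$$

Taking the infimum over $\varepsilon$ gives the upper bound. The lower bound is Proposition 1. ∎

PROOF OF COROLLARY 1. Suppose that $\varepsilon\le1$ and $M(\varepsilon)\le n\varepsilon^2$. Then $\varepsilon\ge n^{-1/2}$. If $\lambda\varepsilon<1$, the left side of (4), evaluated at $\lambda\varepsilon$, is at most $\lambda^2M(\varepsilon)\le n(\lambda\varepsilon)^2$. For $r<2$ this comes from a geometric series, and for $r=2$ from counting the terms. If $\lambda\varepsilon\ge1$, use $\varepsilon_n^*\le1$. This proves (i).

Under the first hypothesis of (ii), the left side of (4) is at most $B\varepsilon^{-s}/(1-2^{-s})$, which gives the bound on $\varepsilon_n^*$. The second assertion is immediate from the definition of $\varepsilon_n$. ∎

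PROOF FOR EXAMPLE 1. Of any three points, one is a convex combination of the other two. So $M\le2$, and the upper bound follows from Theorem 1 and Corollary 1(i).

For the lower bound set $\rho=4D$, and let $K$ be the largest integer with $(2\rho^2)^K\le n$. Let $X$ take the values $x_l=\rho^{-l}$, $0\le l\le K$, with probabilities $p_l$ proportional to $(2\rho^2)^l$. Then $p_lx_l^2=2^lp_0$ and $np_0\ge\frac12$. Let $Y$ be $X$ plus an independent standard normal error, and let $W_n$ be $D$-bounded.

Given $X=x_l$, the sum $Q=\sum_iX_i^2I_{\{X_i\ge x_l\}}$ has mean at most $2np_lx_l^2$. Hence $Q\le4np_lx_l^2$ with probability at least $\frac12$. On this event there are two cases.

If $\sum_iW_{ni}X_i\le x_l/2$, the squared bias is at least $x_l^2/4\ge1/(8np_l)$. Otherwise, since the sample points below $x_l$ contribute at most $Dx_l/\rho=x_l/4$, Schwarz's inequality gives $x_l^2/16\le Q\sum_iW_{ni}^2$. The conditional variance is then at least $1/(64np_l)$.

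Summing over $l$ shows that the mean squared error is at least $(K+1)/(128n)$. Finally $K+1\ge\log n/\log(32D^2)$. ∎

**9. Proofs of Theorems 2 and 3.** The first proposition uses the approximation and truncation argument of Stone (1977).

PROPOSITION 4. *Let $X$ have distribution $\mu$, and let $\{W_n\}$ satisfy* (1) *and* (2) *with fixed constants. Suppose that $E(\sum_iW_{ni}^2)^{1/2}\to0$. Suppose also that $\sum_iW_{ni}f(X_i)\to f(X)$ in $L^1$ for all $f$ in a set whose span is dense in $L^1(\mu)$. Then $\{W_n\}$ is consistent for $\mu$.*

PROOF. By Hölder's inequality and (1), applied to $g(x)=E(|Y|^q\mid X=x)$,

$$E\Big|\sum_iW_{ni}Y_i\Big|^q\le CD^{q-1}E|Y|^q,\qquad q\ge1.\tag{9}$$

The case $q=1$ extends the assumed convergence to every $f\in L^1(\mu)$.

Let $|Y|\le B$ and write $m(X)=E(Y\mid X)$. Then

$$E\Big|\sum_iW_{ni}(Y_i-m(X_i))\Big|\le B\,E\Big(\sum_iW_{ni}^2\Big)^{1/2}\to0 .$$

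Thus $\hat m_n(X)\to m(X)$ in $L^1$. Since $|\hat m_n(X)|\le DB$, the convergence holds in every $L^q$. For unbounded $Y$ with $E|Y|^q<\infty$, truncate $Y$ and apply (9) to the remainder. ∎

PROOF OF THEOREM 2. Fix $\varepsilon\in(0,1)$, and let $U$ be the number of terms in (4). Choose $S$ as in the hypothesis with $1-\mu(S)<\varepsilon^2/(2U)$. For $t\ge\varepsilon$,

$$M(t;D,\{X_0,\dots,X_n\})\le M(\varepsilon;D,S)+\#\{i:X_i\notin S\}.$$

By the law of large numbers, (4) holds for $\{X_0,\dots,X_n\}$ with probability tending to one. On that event Proposition 3 gives $\Psi_Z(A(Z))\le54D^rN\varepsilon^r$. The same proposition with $\varepsilon=1$ gives $\Psi_Z(A(Z))\le54D^rN$ always. Since $\varepsilon$ is arbitrary, the right side of (8) tends to zero. Proposition 4 now applies. ∎

For the rest of this section write $\rho_\pi(x,y)=\int|f(x)-f(y)|\,\pi(df)$.

PROPOSITION 5. *Suppose that* (b) *of Theorem 3 holds. For each $\varepsilon>0$ there is a $K(\varepsilon)<\infty$ such that, for every finitely supported $\pi$, any set of points at mutual $\rho_\pi$-distances greater than $\varepsilon$ has at most $K(\varepsilon)$ elements.*

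PROOF. Consider $k$ such points, and let $\mu$ be uniform on them. Set $\delta=\varepsilon/6$, and let $g_1,\dots,g_J$ be the centers given by (b). Divide the points into at most $L=\lceil1/\delta\rceil^J$ classes, on each of which every $g_j$ varies by at most $\delta$. Form at least $(k-L)/2$ disjoint pairs, each lying within a class.

Given $f\in\mathscr F$, choose $g_j$ within $\delta$ of $f$ in $L^1(\mu)$. Then

$$\sum_{\text{pairs}}|f(x)-f(y)|\le k\delta+\tfrac12k\delta=\tfrac14k\varepsilon .$$

Integration with respect to $\pi$ gives $(k-L)\varepsilon/2\le k\varepsilon/4$. Thus $k\le2L$. ∎

PROOF OF THEOREM 3. Suppose that (a) holds, and choose $n$ so that the maximal risk is at most $\delta/4$. Let $\mu$ be finitely supported, and let $f_1,\dots,f_k\in\mathscr F$ have mutual distances greater than $\delta$ in $L^1(\mu)$. Take responses with values in $\{0,1\}$.

For given $X_1,\dots,X_n$ there are at most $2^n$ possible estimates, and each is within $\delta/2$ of at most one $f_j$. By Markov's inequality each $f_j$ is within $\delta/2$ of one of these estimates with probability at least $\frac12$. So $k\le2^{n+1}$. A maximal separated set provides the centers required in (b).

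The points of an $(\varepsilon,1)$-free set have mutual $\rho_\pi$-distances greater than $\varepsilon$. Hence (b) implies (c) by Proposition 5. If (c) holds, then $\varepsilon_n(1,\mathscr X)\to0$, and (a) follows from Corollary 1. Clearly (d) implies (a). It remains to derive (d) and (6) from (b).

Let $g_1,g_2,\dots$ be the indicators of the boxes with rational vertices, and adjoin the functions $g_l/l$ to $\mathscr F$. This preserves (b) and pointwise separability, and it makes the span dense in every $L^1(\mu)$. It suffices to treat the enlarged class.

Given $z\in\mathscr X^N$, identify $f$ with the vector $(f(z_i))$. Let $V=V(z)$ minimize

$$\Phi_z(V)=\sup_{f\in\mathscr F}|f-Vf|_1+\operatorname{tr}V+\operatorname{tr}V^2$$

over the symmetric, positive semidefinite, doubly stochastic $N\times N$ matrices. The criterion is strictly convex. As in Section 8, $V(z)$ is unique, Borel and equivariant under permutations.

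Fix $\varepsilon$ and $\pi$. By Proposition 5 the indices can be divided into at most $K(\varepsilon)$ cells of $\rho_\pi$-diameter at most $2\varepsilon$. The matrix $V'$ which averages within cells is admissible, and

$$\int|f-V'f|_1\,\pi(df)+\operatorname{tr}V'+\operatorname{tr}V'^2\le2\varepsilon N+2K(\varepsilon).$$

The minimax theorem gives the same bound for $\Phi_z(V)$. Consequently

$$\kappa_n=\sup_zN^{-1}\Phi_z(V(z))\to0 .$$

Define $A_{ii}=0$ and $A_{ij}=V_{ij}+V_{ii}/n$ for $j\ne i$, and use row $0$ of this matrix as the weights. The rows are probability vectors and the column sums are at most two, so (1) holds with $C=2$. For $y\in[0,1]^N$,

$$|(Ay-Vy)_i|\le V_{ii}.$$

It follows that $|f-Af|_1\le N\kappa_n$ for every $f\in\mathscr F$. Also

$$N^{-1}\sum_i|A_i|_2\le(N^{-1}\operatorname{tr}V^2)^{1/2}+n^{-1/2}\le\kappa_n^{1/2}+n^{-1/2}.$$

By exchangeability $R(W_n,\mathscr X)\le\kappa_n+\kappa_n^{1/2}+n^{-1/2}$. Universal consistency follows from Proposition 4. This proves (d).

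Finally, the eigenvalues of $V$ lie in $[0,1]$, so $I-V$ is a contraction for $|\cdot|_2$. For $y\in[0,1]^N$ and $f\in\mathscr F$ write

$$y-Ay=(I-V)(y-f)+(f-Vf)+(Vy-Ay).$$

Each of the last two vectors has entries in $[-1,1]$ and absolute sum at most $N\kappa_n$. Hence

$$|y-Ay|_2\le|y-f|_2+2(N\kappa_n)^{1/2}.$$

Apply this to $z=(X,X_1,\dots,X_n)$ and $y=(Y,Y_1,\dots,Y_n)$, take $L^2$ norms and use exchangeability. The result is (6) with $\eta_n=2\kappa_n^{1/2}$. ∎

**10. Proofs of Theorems 4 and 5.** Both theorems rest on geometric bounds for the size of a free set.

PROPOSITION 6. *Let $D>1$, and let $b$ be the dimension of the space of polynomials of degree at most $p$ on $\mathbb R^d$. Suppose that the finite set $T\subset\mathbb R^d$ has more than*

$$k_0=b+\lceil2b/(D-1)\rceil^b$$

*points. Then there are an $x\in T$ and a vector $w$ on $T\setminus\{x\}$, with $\sum_yw_y=1$ and $|w|_1\le D$, such that $q(x)=\sum_yw_yq(y)$ for all these polynomials $q$.*

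PROOF. Let $v(x)\in\mathbb R^b$ be the vector of monomials at $x$. Among the bases of the span of $v(T)$ which consist of elements of $v(T)$, choose one, $v(y_1),\dots,v(y_{b'})$, of maximal absolute determinant. By Cramer's rule every $v(x)$, $x\in T$, has coordinates in $[-1,1]$ with respect to this basis.

By the pigeonhole principle there are two points $x\ne x'$ of $T$, both different from the $y_l$, whose corresponding coordinates differ by at most $(D-1)/b$. Thus

$$v(x)=v(x')+\sum_la_lv(y_l),\qquad\sum_l|a_l|\le D-1 .$$

These coefficients form the required $w$. They sum to one because one of the monomials is constant. ∎

PROPOSITION 7. *Let $0<\delta\le1$. Suppose that $y_1,\dots,y_k\in\mathbb R^{d+1}$ have norm at most $B$, and that each is at distance greater than $\delta$ from the convex hull of the others. Then $k\le c(d,B)\,\delta^{-d/2}$.*

PROOF. Let $k\ge2$, and let $K$ be the convex hull of all the points. There are unit vectors $u_i$ with $u_i\cdot(y_i-y_j)>\delta$ for $j\ne i$. For $t\ge1$ the point $y_i+tu_i$ has distance exactly $t$ from $K$, and for $i\ne j$,

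$$|(y_i+tu_i)-(y_j+tu_j)|_2^2\ge2t\,(u_i-u_j)\cdot(y_i-y_j)>4\delta .$$

Let $t$ run through those of the numbers $1,\ 1+\delta^{1/2},\ 1+2\delta^{1/2},\dots$ which do not exceed two. Points belonging to different values of $t$ are at least $\delta^{1/2}$ apart, because their distances from $K$ differ by that much.

This produces at least $k\delta^{-1/2}$ points at mutual distances at least $\delta^{1/2}$ in a ball of radius $B+2$. Comparison of volumes gives $k\delta^{-1/2}\le c\,\delta^{-(d+1)/2}$. ∎

PROOF OF THEOREM 4. The class $\mathscr H(\beta)$ is pointwise separable, being a subset of the separable metrizable space $C(\mathbb R^d)$. On any ball of radius $h$, each of its members is within $c_0h^\beta$ of a polynomial of degree at most $p$, where $c_0=c_0(d,\beta)\ge1$.

Let $D>1$ and $0<\varepsilon\le1$, and define $h$ by $(1+D)c_0h^\beta=\varepsilon$. Suppose that an $(\varepsilon,D)$-free set had more than $k_0$ points in one ball of radius $h$. Proposition 6 would then give $x$ and $w$ with $|f(x)-\sum_yw_yf(y)|\le\varepsilon$ for all $f\in\mathscr H(\beta)$, contrary to (3). Therefore

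$$M(\varepsilon;D,S)\le k_0Bh^{-s}=c\,\varepsilon^{-s/\beta}.$$

The rate in (i) follows from Theorem 1 and Corollary 1(ii).

In particular $M$ is finite on bounded sets. The span of $\mathscr H(\beta)$ contains every smooth function of compact support, so it is dense in each $L^1(\mu)$. Universal consistency follows from Theorem 2.

Now let $D=1$ and $S=[0,1]^d$. For a probability vector $w$ on points $y\in S$, with barycenter $\bar y$,

$$\sum_yw_y|y-x|_2^2=\Big(\sum_yw_y|y|_2^2-|x|_2^2\Big)-2x\cdot(\bar y-x).\tag{10}$$

Suppose that $x\in S$ and that $(x,|x|_2^2)$ is within $\delta\le1$ of $\sum_yw_y(y,|y|_2^2)$. Then (10) is at most $(1+2d^{1/2})\delta$. Every $f\in\mathscr H(\beta)$ satisfies

$$|f(y)-f(x)-a\cdot(y-x)|\le c\,|y-x|_2^\gamma,\qquad y\in S,$$

where $a=\nabla f(x)$ if $\beta>1$ and $a=0$ otherwise. Jensen's inequality gives $|\sum_yw_yf(y)-f(x)|\le c'\delta^{\gamma/2}$, where $c'\ge1$ can be assumed. Apply Proposition 7 to the lifted points, with $c'\delta^{\gamma/2}=\varepsilon$. It follows that $M(\varepsilon;1,S)\le c''\varepsilon^{-d/\gamma}$, which gives the upper bound in (ii).

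For $\beta\le2$ the lower bound is the classical one quoted in Section 4. Let $\beta>2$. For a small $\eta>0$, the $d+1$ functions $\frac12+\eta x_l$ and $\frac12+\eta|x|_2^2$ on $S$ extend to members of $\mathscr H(\beta)$. Let $\pi$ be uniform on these, and let $T$ be a grid of spacing $h$ in $S$.

For $x\in T$ and any probability vector on $T\setminus\{x\}$, the left side of (10) is at least $h^2$. The right side is a linear combination, with bounded coefficients, of the errors made on the $d+1$ functions. So $T$ is $(ch^2,1)$-free for some $c>0$, and $M(\varepsilon;1,S)\ge c'\varepsilon^{-d/2}$. Theorem 1 and Corollary 1(ii) complete the proof. ∎

PROOF OF THEOREM 5. The class is pointwise separable, being a subset of $C([0,1]^d)$. Let $T$ be $(\varepsilon,1)$-free with associated probability $\pi$, where $\varepsilon\le1$. Set $g=\int f\,\pi(df)$ and $\delta=\varepsilon/3$.

Suppose that, for some $x\in T$, the point $(x,g(x))$ is within $\delta$ of a convex combination $\sum_yw_y(y,g(y))$ over $T\setminus\{x\}$. Put $e(f)=\sum_yw_yf(y)-f(x)$. Convexity and the Lipschitz condition give

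$$e(f)\ge f\Big(\sum_yw_yy\Big)-f(x)\ge-\delta$$

for every $f\in\mathscr F$, while $\int e\,d\pi\le\delta$. Hence $\int|e|\,d\pi\le3\delta=\varepsilon$, contrary to (3). By Proposition 7, $M(\varepsilon)\le c\,\varepsilon^{-d/2}$, and the upper bound follows.

Let $g_0(x)=|x|_2^2/(4d)$. For a small $\eta>0$ the class $\mathscr F$ contains $g_0$ and the restrictions to the cube of all the functions $g_0+\eta f$, $f\in\mathscr H(2)$. Its span is therefore dense in every $L^1(\mu)$, and Theorem 2 applies. Since $g_0$ is known, the classical lower bound for $\mathscr H(2)$ also applies to $\mathscr F$, with normal errors of variance $\eta^2$. ∎

**11. Proof of Theorem 6.** If $f$ is an indicator and $w$ is a probability vector, then

$$\Big|f(x)-\sum_yw_yf(y)\Big|=\sum_yw_y|f(x)-f(y)| .$$

The integral in (3) is thus linear in $w$, and it is smallest when all the weight is on one point. This proves (i).

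Two published results are needed for (ii). First, $m$ polynomials of degree at most $k$ in $d$ variables take at most $c(d,k)m^d$ distinct sign vectors (Pollack and Roy (1993)).

The second is Haussler's (1995) packing theorem, in the form given in Chapter 5 of Matoušek (1999). Let $d>1$, and suppose that a family of subsets of a finite set $G$ has at most $Bm^d$ traces on each $m$-element subset of $G$, for every $m\ge1$. If any two members of the family differ in more than $\varepsilon\,\#(G)$ elements, where $0<\varepsilon\le1$, then the family has at most $c(B,d)\varepsilon^{-d}$ members.

Let $T$ be $(\varepsilon,1)$-free. Since the inequalities in (i) are strict, $\pi$ can be taken to be uniform on a finite list $G$ of members of $\mathscr F$, with repetitions allowed. Apply the two results to the sets $\{f\in G:f(x)=1\}$, $x\in T$. This gives $M(\varepsilon;1,\mathbb R^d)\le c(d,k)\varepsilon^{-d}$.

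For the reverse inequality let $\pi_K$ be uniform on the $d(K+1)$ functions

$$I_{\{x_l\le t\}},\qquad1\le l\le d,\quad t=0,1,\dots,K .$$

Any two points of $\{1,\dots,K\}^d$ are separated with $\pi_K$-probability at least $1/(d(K+1))$. Hence $M(\varepsilon;1,\mathbb R^d)\ge c(d)\varepsilon^{-d}$. The rate in (ii) follows from Theorem 1 and Corollary 1(ii).

By the Cramér–Wold theorem, a finite signed measure which vanishes on all closed halfspaces is zero. So the indicators of halfspaces span a dense subspace of every $L^1(\mu)$, and Theorem 2 gives universal consistency.

Consider now (iii). Set $s=\lfloor d/(4D)\rfloor+1$. A point of $\{1,\dots,K\}^d$ agrees in $s$ or more coordinates with at most $2^dK^{d-s}$ points of that set. Greedy selection therefore gives a set $T$ of at least $2^{-d}K^s$ points, any two of which agree in at most $d/(4D)$ coordinates.

Let $x\in T$, and let $w$ be a vector on $T\setminus\{x\}$ with $|w|_1\le2D-1$. Put

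$$e(l,t)=I_{\{x_l\le t\}}-\sum_yw_yI_{\{y_l\le t\}},\qquad a_l=\sum_yw_yI_{\{y_l=x_l\}} .$$

Then $\sum_l|a_l|\le d/2$ and $e(l,x_l)-e(l,x_l-1)=1-a_l$. Consequently

$$\sum_{l=1}^d\sum_{t=0}^K|e(l,t)|\ge\sum_l(1-|a_l|)\ge d/2 .$$

Using $\pi_K$ in (3) shows that $T$ is $(\varepsilon,2D-1)$-free for every $\varepsilon<1/(2K+2)$. Thus $M(\varepsilon;2D-1,\mathbb R^d)\ge c\,\varepsilon^{-d/(4D)}$ on $(0,1]$, and the lower bound follows from Theorem 1 and Corollary 1(ii).

It remains to construct the unrestricted weights. Given $z$, set $K=\lceil N^{1/2}\rceil$. For each coordinate $l$ and each $1\le j\le K$, take as threshold the value of rank $\lceil jN/K\rceil$ among the $l$th coordinates of $z_0,\dots,z_n$. This gives $dK$ members of $\mathscr F$, regarded as vectors in $\mathbb R^N$. Let $P$ be the orthogonal projection onto their span.

Every $f\in\mathscr F$ differs in at most $N/K$ places either from one of these vectors or from zero. Hence $|f-Pf|_2^2\le N/K$. Let $A$ be $P$ with its diagonal replaced by zeros. Since $\sum_{i,j}P_{ij}^2=\operatorname{tr}P\le dK$,

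$$|f-Af|_2^2+\sum_{i,j}A_{ij}^2\le2N/K+3dK .$$

The matrix $A$ is a Borel function of $z$ and is equivariant under permutations. Use its row $0$ as the weights. By exchangeability the mean squared error is at most $2/K+3dK/N$, uniformly over $\mathscr P(\mathbb R^d)$. The $L^1$ risk is therefore at most $c_d\,n^{-1/4}$. ∎

## REFERENCES

[1] Alon, N., Ben-David, S., Cesa-Bianchi, N. and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM* **44** 615–631.

[2] Artstein, S., Milman, V., Szarek, S. and Tomczak-Jaegermann, N. (2004). On convexified packing and entropy duality. *Geom. Funct. Anal.* **14** 1134–1141.

[3] Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. System Sci.* **74** 97–114.

[4] Balázs, G., György, A. and Szepesvári, C. (2015). Near-optimal max-affine estimators for convex regression. *Proc. 18th Internat. Conf. Artificial Intelligence and Statistics*.

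[5] Biau, G., Cérou, F. and Guyader, A. (2010). On the rate of convergence of the bagged nearest neighbor estimate. *J. Mach. Learn. Res.* **11** 687–712.

[6] Bickel, P. J. and Li, B. (2007). Local polynomial regression on unknown manifolds. *IMS Lecture Notes Monogr. Ser.* **54** 177–186.

[7] Breiman, L. (1996). Bagging predictors. *Machine Learning* **24** 123–140.

[8] Chazelle, B. and Welzl, E. (1989). Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.* **4** 467–489.

[9] Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

[10] Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18** 1416–1437.

[11] Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* **10** 227–236.

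[12] Efron, B. (1965). The convex hull of a random set of points. *Biometrika* **52** 331–343.

[13] Fan, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39** 42–47.

[14] Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York.

[15] Györfi, L., Pestov, V. G., Walk, H. and Weiss, R. (2026). On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896.

[16] Har-Peled, S. (2009). Approximating spanning trees with low crossing number. arXiv:0907.1131.

[17] Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* **69** 217–232.

[18] Haussler, D., Littlestone, N. and Warmuth, M. K. (1994). Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. and Comput.* **115** 248–292.

[19] Kohler, M. (2000). Inequalities for uniform deviations of averages from expectations with applications to nonparametric regression. *J. Statist. Plann. Inference* **89** 1–23.

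[20] Kohler, M. (2002). Universal consistency of local polynomial kernel regression estimates. *Ann. Inst. Statist. Math.* **54** 879–899.

[21] Kpotufe, S. (2011). $k$-NN regression adapts to local intrinsic dimension. *Advances in Neural Information Processing Systems* **24**.

[22] Matoušek, J. (1999). *Geometric Discrepancy.* Springer, Berlin.

[23] Mendelson, S. and Vershynin, R. (2003). Entropy and the combinatorial dimension. *Invent. Math.* **152** 37–55.

[24] Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris Sér. I Math.* **316** 573–577.

[25] Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. *Ann. Statist.* **6** 1122–1137.

[26] Stone, C. J. (1977). Consistent nonparametric regression (with discussion). *Ann. Statist.* **5** 595–645.

[27] Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

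[28] Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27** 1564–1599.
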